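# CHARACTERIZATION OF HOEFFDING-DECOMPOSABLE EXCHANGEABLE ARRAYS, GRAPHS AND BINARY TREES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Hoeffding decomposability for infinite, jointly exchangeable arrays of any dimension with values in a standard Borel space, requiring the decomposition for all square-integrable statistics of the observed entries. An array is called closed if whatever can be computed from a finite index set and a fixed number of arbitrarily chosen further indices is determined by that set alone. We prove that the closed decomposable arrays are exactly those obeying a measure-valued Pólya urn rule over every finite index set, with one common concentration parameter, and that every decomposable array has a canonical closure of this kind. Without assuming closedness, we then determine all decomposable exchangeable simple graphs. They are the Erdős–Rényi graphs, the Ewens–Pitman unions of cliques and their complements, and two exceptional families of mixtures. Among exchangeable rooted binary trees, only the uniform tree is decomposable.

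**Key words:** Hoeffding decomposition, exchangeable arrays, Pólya urns, random graphs, Ewens–Pitman partitions, random trees

**2020 Mathematics Subject Classification:** 60G09, 62J10, 60G25, 05C80

**1. Introduction and preliminaries.** PECCATI [1] asked when the Hoeffding decomposition survives the passage from independence to exchangeability, and used it in [2] to obtain a chaos expansion for the Dirichlet process. Following the results of [3,4], GERDJIKOV, SARIEV and SAVOV [5] announced the answer for sequences. Given a parameter revealed by the first observation, a decomposable sequence is i.i.d. or a measure-valued Pólya sequence [6]. This class is small, and it excludes the Pitman–Yor process.

Here we treat the problem for exchangeable arrays, which include partitions, networks and trees. Theorem 4 shows that decomposability again forces an urn rule, after a canonical closure operation. The class is now much richer: it contains the Pitman–Yor partitions and the stable trees. Theorems 8 and 12 give complete lists for simple graphs and rooted binary trees. Corollary 13 extends the chaos expansion of [2] to urn arrays with identity reinforcement and a constant finite parameter.

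An array is a function of independent latent variables [7], and its statistics can always be decomposed in terms of these, as in [8]. We require instead, as in [1], that the components be functions of the data. For Ewens–Pitman partitions, the fact that prediction preserves the degree of a symmetric statistic underlies the diffusion of PETROV [9]. Our main contribution is the necessity of the urn rule, and the resulting classifications.

Throughout, $A,B,C,S,T$ are finite subsets of $\mathbb N$, $[n]=\{1,\dots,n\}$ and $S+v=S\cup\{v\}$. An *exchangeable array* is a family $X=(X_{\mathbf i})$ of random elements of a standard Borel space whose law is invariant under finite permutations of $\mathbb N$. It is indexed by all finite tuples of distinct positive integers, including the empty tuple, and unused entries are constant. Let $\mathcal F_S$ be generated by the entries with all indices in $S$. All $\sigma$-fields are taken modulo null sets.

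Permutations act on functions of $X$. Let $\mathcal E_S$ consist of the events invariant under the permutations fixing $S$ pointwise, and put $\mathcal E=\mathcal E_\emptyset$. If $f$ is $\mathcal E_{S+v}$-measurable and $u,v\notin S$, then $f_u$ denotes its image under the transposition $(u\,v)$. We use two standard facts.

**(I)** Variables depending on disjoint index sets are conditionally independent given $\mathcal E$. To see this, replace one of them by the average of many disjoint copies.

**(II)** A finite random subset of $\mathbb N\setminus S$ whose law is invariant under the permutations fixing $S$ pointwise is a.s. empty.

Let $U_k(A)$ be the closed linear span of the spaces $L^2(\mathcal F_S)$ with $S\subseteq A$ and $|S|\le k$. The space of *degenerate* statistics on $S$ is
$$H_S=\{\varphi\in L^2(\mathcal F_S):\ \mathbb E[\varphi\mid\mathcal F_T]=0\text{ for all }T\subsetneq S\}.$$

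**Definition 1.** The array $X$ is *Hoeffding-decomposable* if, for all $A$ and $k\ge1$, the space $U_k(A)\ominus U_{k-1}(A)$ is the closed span of the $H_S$ with $S\subseteq A$ and $|S|=k$.

This is the definition of [1], with all statistics in place of the symmetric ones. For sequences the two versions agree, as noted after Theorem 4.

**Lemma 2.** *Hoeffding decomposability is equivalent to the condition that $H_S\perp L^2(\mathcal F_T)$ whenever $|T|<|S|$. It is also equivalent to*
$$\mathbb E[Y\mid\mathcal F_A]\in U_k(A)\qquad\text{for all }A,B,k\text{ and }Y\in U_k(B).\tag{1}$$

**Proof.** By induction, $U_k(A)$ is always the closed span of the $H_S$ with $S\subseteq A$ and $|S|\le k$. This gives the first equivalence. If $X$ is decomposable, then $Y\in U_k(B)$ is orthogonal to $L^2(\mathcal F_A)\ominus U_k(A)$, which is (1). Conversely, (1) with $A=S$ gives the orthogonality. ∎

The *closure* of $\mathcal F_S$ is
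$$\bar{\mathcal F}_S=\bigvee_A(\mathcal E_S\cap\mathcal F_A).$$
It is generated by the variables that can be computed from $S$ and a fixed number of further indices, with a result that does not depend on which indices are used. The $\sigma$-fields $\bar{\mathcal F}_S$ are those of an exchangeable array $\bar X$, obtained by choosing a real generator of each $\bar{\mathcal F}_{[k]}$ and relabelling it. We call $X$ *closed* if $\bar{\mathcal F}_S=\mathcal F_S$ for all $S$. For example, the parameter $\eta(X_1)=\eta(X_2)$ of [5] is $\bar{\mathcal F}_\emptyset$-measurable.

**2. Predictive characterization of decomposable arrays.** Write $E_S=\mathbb E[\,\cdot\mid\mathcal F_S]$.

**Definition 3.** An exchangeable array is a *Pólya array* if there are an $\mathcal F_\emptyset$-measurable $\theta\in(-\infty,\infty]$ and $\sigma$-fields $\mathcal F_S\subseteq\mathcal G_{S,v}\subseteq\mathcal F_{S+v}$ such that, with $R_S=\mathbb E[\,\cdot\mid\mathcal G_{S,v}]$,
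$$\mathbb E[f\mid\mathcal F_A]=E_Sf+\frac1{\theta+|A|}\sum_{u\in A\setminus S}(R_Sf-E_Sf)_u\tag{2}$$
for all $S\subseteq A$, $v\notin A$ and $f\in L^2(\mathcal F_{S+v})$. Outside the event $\{0<\theta+|S|<\infty\}$ we require $R_Sf=E_Sf$ and read the last term as zero.

On that event, (2) takes the form
$$\mathbb E[f\mid\mathcal F_A]=\frac{(\theta+|S|)E_Sf+\sum_{u\in A\setminus S}(R_Sf)_u}{\theta+|A|}.$$
Thus the relations of the other indices to $S$ are drawn from a measure-valued Pólya urn with initial mass $\theta+|S|$ and reinforcement $R_S$. The relations among those indices add nothing to the prediction.

**Theorem 4.** *For an exchangeable array $X$, the following are equivalent:*

1) *$X$ is closed and Hoeffding-decomposable.*

2) *$X$ is closed and has first-order predictive distributions: for all $S\subsetneq A$, $v\notin A$ and $f\in L^2(\mathcal F_{S+v})$, there is $g\in L^2(\mathcal F_{S+v})$ with*
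$$\mathbb E[f\mid\mathcal F_A]=\sum_{u\in A\setminus S}g_u.\tag{3}$$

3) *$X$ is a Pólya array.*

*Moreover, whether or not $X$ is closed, (3) implies that $X$ is Hoeffding-decomposable, and Hoeffding decomposability implies that $\bar X$ is a Pólya array.*

For a sequence, (3) with $S=\emptyset$ gives (1), by considering product functions and removing one index at a time. Hence Definition 1 agrees with that of [1] by [5, Proposition 2], under the non-triviality assumption made there.

**Examples.** (a) In an *Ewens–Pitman partition* [10], the index $n+1$ joins a block $B$ of the partition of $[n]$ with probability $(|B|-\alpha)/(\theta+n)$. Here either $0\le\alpha<1$ and $\theta>-\alpha$, or $\alpha<0$ and $\theta=-m\alpha$ for an integer $m\ge2$. Let $X_{ij}$ indicate that $i$ and $j$ share a block. Then (2) holds with $R_S$ the identity. We include in this family the limiting cases in which the joining probability is a constant $1/m$, $m\ge1$, or $0$. These satisfy (2) with $\theta=\infty$.

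(b) The rooted stable tree of index $\beta\in(1,2]$ is grown by attaching leaves at random [11]. An edge has weight $1-1/\beta$, and a branch point with $d$ children has weight $d/\beta-1$. Each new leaf adds total weight one where it is attached. Hence (2) holds with $R_S$ the identity and $\theta=-1/\beta$. The case $\beta=2$ is the uniform binary tree.

(c) Let $X_{ij}=\xi_i+\xi_j$ with i.i.d. fair $\xi_i\in\{0,1\}$. For $|A|\ge3$ and $k\ge2$, the space $U_k(A)$ consists of the polynomials of degree at most $k$ in $(\xi_i)_{i\in A}$, so $X$ is decomposable. But (3) fails for $f=X_{1v}$ and $A=[3]$, as the values $(1,0,0)$ and $(0,1,1)$ of $(\xi_1,\xi_2,\xi_3)$ show. Thus the closure cannot be omitted from Theorem 4.

The difficulty in the proof is that (1) allows the prediction of $f$ to involve any $|S|+1$ indices at a time. The first lemma shows that no two indices outside $S$ interact.

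Give each $t\in A$ its own partner $t'\notin A$. Put $\Delta_tY=Y-(t\,t')Y$ and $\Delta_Q=\prod_{t\in Q}\Delta_t$. For $Q,T\subseteq A$, the operator $\Delta_Q$ annihilates $L^2(\mathcal F_T)$ unless $Q\subseteq T$.

**Lemma 5.** *Let $X$ be Hoeffding-decomposable, $f\in L^2(\mathcal F_{S+v})$ and $k=|S|+1$. Suppose that $S\subseteq A$, $v\notin A$ and $|A\setminus S|\ge3k^3$. Then $h=\mathbb E[f\mid\mathcal F_A]$ satisfies $\Delta_u\Delta_wh=0$ for all distinct $u,w\in A\setminus S$.*

**Proof.** Suppose not. Choose a maximal $J$ with $\{u,w\}\subseteq J\subseteq A$ and $D:=\Delta_Jh\ne0$. Since $h\in U_k(A)$, we have $|J|\le k$. Put $r=|J\cap S|$, so that $r\le|J|-2$, and let $\Gamma=\{\mathbb P(D\ne0\mid\mathcal E)>0\}$.

Call $(a,b)$ *admissible* if there are sets $Q\subseteq T$ with $|T|\le a$ and $|Q|=b$, and a bounded $\mathcal F_T$-measurable $g$, such that $\mathbb 1_\Gamma\Delta_Qg\ne0$. Necessarily $a\ge b$. Since $\Gamma$ is invariant, $T$ and its partners may be relabelled freely. By linearity and continuity, $(a,|Q|)$ is admissible whenever $\mathbb 1_\Gamma\Delta_QY\ne0$ for some $Y\in U_a(A)$.

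Taking $Y=h$ and $Q=\{u\}$ shows that $(k,1)$ is admissible. By (I), the product of $k$ disjoint copies of a witness shows that $(k^2,k)$ is admissible.

Now let $(a,b)$ be admissible, with $b\ge k$ and $a\le3k^3-k$. Relabel a witness so that $S\setminus J\subseteq Q$ and $T\subseteq A\setminus J$. Then $gf$ depends on at most $a+r+1$ indices, so (1) gives
$$gh=\mathbb E[gf\mid\mathcal F_A]\in U_{a+r+1}(A).$$
By maximality of $J$, the variable $D$ is fixed by $(t\,t')$ for every $t\in T$. Therefore
$$\Delta_{Q\cup J}(gh)=\Delta_Q(gD)=(\Delta_Qg)\,D.$$
The variable $D$ is also fixed when the partners of $T$ are exchanged with fresh indices. Combining the two invariances, $D$ is measurable with respect to an index set that avoids both $T$ and its partners. By (I) and the definition of $\Gamma$, we get $\mathbb 1_\Gamma(\Delta_Qg)D\ne0$. Thus $(a+r+1,\,b+|J|)$ is admissible.

This step increases $a$ by at most $k$ and decreases $a-b$ by at least one. Starting from $(k^2,k)$, it can be performed $k^2$ times, since $k^2+k^3\le3k^3-k$. We reach an admissible pair with $a<b$, a contradiction. ∎

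For $k\ge1$, let $W_k(S)$ be the space of $\mathcal E_S$-measurable variables that belong to $U_k(A)$ for some $A$. The union of these spaces over $k$ is dense in $L^2(\bar{\mathcal F}_S)$.

**Lemma 6.** *Every $g\in W_k(S)$ is $\mathcal F_{S\cup C_0}$-measurable for every $k$-set $C_0$ disjoint from $S$. If $X$ is Hoeffding-decomposable, then $W_k(S)$ is a closed subspace of $L^2$.*

**Proof.** Let $g\in U_k(S\cup B)$, where $B\cap S=\emptyset$ and $|B|=m\ge k$. Approximate $g$ by a finite sum and average over the permutations of $B$. For each $\varepsilon>0$ this gives
$$\Big\|g-\sum_{C\subseteq B,\ |C|=k}\varphi_C\Big\|<\varepsilon,$$
where the $\varphi_C\in L^2(\mathcal F_{S\cup C})$ are symmetric in $C$ and are copies of one another. By invariance of $g$, the inequality holds for every $m$-set $B$ disjoint from $S$.

The inclusion matrix between the $k$-subsets and the $m$-subsets of an $(m+k)$-set is invertible [12]. Take such a set containing $C_0$ and disjoint from $S$. There are then reals $\lambda_B$, independent of $\varepsilon$, with $\sum_{B\supseteq C}\lambda_B=\mathbb 1_{\{C=C_0\}}$. Summing over $C$ gives $\sum_B\lambda_B=\binom mk^{-1}$. Hence
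$$\Big\|\tbinom mk^{-1}g-\varphi_{C_0}\Big\|\le\varepsilon\sum_B|\lambda_B|,$$
which proves the first assertion. Under (1), it follows that $W_k(S)=L^2(\mathcal E_S)\cap U_k(S\cup C_0)$, which is closed. ∎

Fix $S$ and $v\notin S$. Define an operator on $L^2(\bar{\mathcal F}_{S+v})$ by $Kf=\mathbb E[f_u\mid\bar{\mathcal F}_{S+v}]$, where $u\notin S+v$. Then $\langle Kf,g\rangle=\mathbb E[f_ug_v]$. Since $(f_u)_{u\notin S}$ is an infinite exchangeable sequence, $K$ is self-adjoint and $0\le K\le I$.

**Lemma 7.** *Let $X$ be Hoeffding-decomposable. For $f\in L^2(\bar{\mathcal F}_{S+v})$ and every $B$ disjoint from $S+v$ with $|B|=n\ge1$,*
$$\mathbb E[f+(n-1)Kf\mid\bar{\mathcal F}_{S\cup B}]=\sum_{u\in B}(Kf)_u.\tag{4}$$
*Moreover, $\ker(I-K)=L^2(\bar{\mathcal F}_S)$.*

**Proof.** Fix $k$, put $W=W_k(S+v)$, and let $f\in W$ and $m\ge k+3(|S|+k+1)^3$. For an $m$-set $B$ disjoint from $S$, put $h_B=\mathbb E[f_z\mid\mathcal F_{S\cup B}]$, where $z\notin S\cup B$ is arbitrary.

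Given distinct $u,w\in B$, choose a $k$-set $C\subseteq B\setminus\{u,w\}$. By Lemma 6, $f_z$ is $\mathcal F_{(S\cup C)+z}$-measurable. Lemma 5, applied with $S\cup C$ in place of $S$, gives $\Delta_u\Delta_wh_B=0$. Consequently
$$d(u,u')=h_{B'+u}-h_{B'+u'}$$
does not depend on the $(m-1)$-set $B'$ avoiding $S$, $u$ and $u'$. It satisfies $d(u,u')+d(u',u'')=d(u,u'')$. It follows that
$$g_u=h_B+\sum_{w\in B}d(u,w)$$
does not depend on $B$, and that $\sum_{u\in B}g_u=mh_B$. A permutation $\sigma$ fixing $S$ pointwise maps $g_u$ to $g_{\sigma u}$. Together with (1), this shows that $g=g_v\in W$.

Let $M$ be the compression of $K$ to $W$. For $e\in W$ and $u\in B$, the variable $e_u$ is $\mathcal F_{S\cup B}$-measurable by Lemma 6. Taking its inner product with $mh_B$ gives $mMf=g+(m-1)Mg$. Since $I+(m-1)M$ is invertible, replacing $f$ by $f+(m-1)Mf$ yields, for $v\notin B$,
$$\mathbb E[f+(m-1)Mf\mid\mathcal F_{S\cup B}]=\sum_{u\in B}(Mf)_u.\tag{5}$$

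Let $B_0$ be an $n$-set disjoint from $S+v$, and let $\psi$ be bounded and $\mathcal E_{S\cup B_0}\cap\mathcal F_A$-measurable. By invariance we may assume that $v\notin A$. Apply (5) with a large $B\supseteq B_0\cup(A\setminus S)$ and multiply by $\psi$. For $u\in B\setminus B_0$ we have $\mathbb E[\psi(Mf)_u]=\mathbb E[\psi Mf]$. Hence
$$\mathbb E\big[\psi\,(f+(n-1)Mf)\big]=\mathbb E\Big[\psi\sum_{u\in B_0}(Mf)_u\Big].$$
This is (4) with $M$ in place of $K$. The case $n=1$ shows that $K=M$ on $W$. Thus (4) holds on every $W_k(S+v)$, and by density in general.

Finally, $K^j$ converges strongly to the projection $\Pi$ onto $\ker(I-K)$. Since $W$ is closed and $K$-invariant, $\Pi W\subseteq W$. If $Kf=f$, then $\|f_u-f_v\|=0$, so $f$ is $\mathcal E_S$-measurable. Therefore $\Pi W\subseteq L^2(\bar{\mathcal F}_S)$, and density gives $\ker(I-K)\subseteq L^2(\bar{\mathcal F}_S)$. The reverse inclusion is clear. ∎

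**Proof of Theorem 4.** Clearly (2) implies (3). Under (3), conditioning on $\mathcal F_A$ maps $U_k(A+v)$ into $U_k(A)$, and iteration gives (1).

A Pólya array is closed. Indeed, let $\zeta\in L^2(\mathcal E_S\cap\mathcal F_{T+v})$ with $S\subseteq T$ and $v\notin T$. Then $\zeta=\zeta_u$ for $u\notin T+v$, so (2) with $A=T+u$ gives
$$\zeta-E_T\zeta=\gamma\,(R_T\zeta-E_T\zeta)_u,\qquad 0\le\gamma<1.$$
Since $\|R_T\zeta-E_T\zeta\|\le\|\zeta-E_T\zeta\|$, both sides vanish. The indices outside $S$ can thus be removed one at a time.

It remains to show that $\bar X$ is a Pólya array when $X$ is decomposable. We drop the bars and use only Lemma 7. The resolvent formula in Step 1, and the idea in Step 2 of showing that $K$ acts by multiplication, come from the outline for sequences in [5].

*Step 1: the reinforcement.* Put $K_n=nK(I+(n-1)K)^{-1}$. By (4),
$$\mathbb E[f\mid\mathcal F_{S\cup B}]=\frac1n\sum_{u\in B}(K_nf)_u.\tag{6}$$
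If $f\ge0$, then $K_nf\ge0$. Otherwise, by de Finetti's theorem, all $n$ terms would be negative with positive probability.

By the spectral theorem, $K_n$ converges strongly to the orthogonal projection $R$ onto $(\ker K)^\perp$. So $R$ preserves positivity and constants. If $Rf=f$, then $R|f|\ge|f|$, and comparing norms gives $R|f|=|f|$. The range of $R$ is therefore a closed vector sublattice containing the constants. It equals $L^2(\mathcal G)$ for a $\sigma$-field $\mathcal G=\mathcal G_{S,v}\supseteq\mathcal F_S$. Put
$$N=L^2(\mathcal G)\ominus L^2(\mathcal F_S)=\overline{\operatorname{ran}K(I-K)}.$$

*Step 2: $K$ acts on $N$ by multiplication.* To a polynomial in $x,y,z$ associate a trilinear form on $L^\infty(\mathcal F_{S+v})$ by the rule
$$x^iy^jz^l\ \longmapsto\ \mathbb E[K^if\cdot K^jg\cdot K^lh].$$
The polynomials whose form vanishes make up an ideal $\mathcal J$, which is invariant under permutations of the variables.

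By (4) with $n=2$, the form $\mathbb E[f_ug_w(h+Kh)_v]$, with distinct $u,w,v$, corresponds to $(x+y)z$. It becomes symmetric in $g$ and $h$ when $g$ is replaced by $g+Kg$. Hence $\mathcal J$ contains
$$(x+y)z(1+y)-(x+z)y(1+z)=(z-y)(x-yz).$$
The sum of the three cyclic permutations of this polynomial is $\pm(x-y)(z-x)(z-y)$. Since also $(x-y)(z-xy)\in\mathcal J$, we may substitute $z=xy$ in that product, and obtain
$$(x-y)\,x(1-x)\,y(1-y)\in\mathcal J.$$
As $h$ is arbitrary, $g\,Kf=f\,Kg$ a.s. for all $f,g\in K(I-K)L^\infty$. By continuity this holds for all $f,g\in N$.

Take a dense sequence $(f^{(j)})$ in $N$ and let $\Omega_S=\bigcup_j\{f^{(j)}\ne0\}$. Define $c=Kf^{(j)}/f^{(j)}$ wherever $f^{(j)}\ne0$, and $c=0$ outside $\Omega_S$. Then $c$ is well defined and $\mathcal G$-measurable, and $Kf=cf$ on $N$. Since $c^jf=K^jf\to0$ for $f\in N$, we have $|c|<1$. Also $\mathbb E[cf]=\mathbb E[Kf]=0$ for $f\in N$. Hence $c\perp N$, and $c$ is $\mathcal F_S$-measurable.

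The space $N$ is stable under multiplication by $\mathbb 1_{\{c\le0\}}$, while $\langle Kf,f\rangle>0$ for non-zero $f\in N$. So $\Omega_S=\{c>0\}$. We have shown that $K=E_S+c(R-E_S)$. Put $\theta_S=1/c-1-|S|$ on $\Omega_S$, and $\theta_S=\infty$ elsewhere. Then (6) is (2) with $\theta_S$ in place of $\theta$, and $Rf=E_Sf$ outside $\Omega_S$.

*Step 3: the parameters agree.* Let $S'=S+s$ with $s\notin S+v$, and use primes for the objects attached to $S'$. For $f\in N$ put $\tilde f=f-cf_s$. By (6), $E_{S'}\tilde f=0$ and
$$c'R'\tilde f=K'\tilde f=\frac c{1+c}(f+f_s)-cf_s=\frac c{1+c}\,\tilde f.$$
Since $\tilde f$ vanishes where $c=0$, it is $\mathcal G'$-measurable. Hence $c'=c/(1+c)$ wherever $\mathbb P(\tilde f\ne0\mid\mathcal F_{S'})>0$.

The conditional law of $f$ given $\mathcal F_{S'}$ dominates $1-c$ times its conditional law given $\mathcal F_S$. The latter is centred, so it is non-degenerate wherever $E_Sf^2>0$. Letting $f$ run through the $f^{(j)}$, we get $c'=c/(1+c)$ on all of $\Omega_S$. That is, $\theta_{S'}=\theta_S$ on $\Omega_S$.

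It follows that $\theta_S=\theta_{S\cup T}=\theta_T$ on $\Omega_S\cap\Omega_T$. Thus $\theta=\inf_S\theta_S$ equals $\theta_S$ on $\Omega_S$, and (2) holds with this $\theta$.

*Step 4: $\theta$ is $\mathcal F_\emptyset$-measurable.* Where $\mathbb P(\Omega_{[j]}\mid\mathcal F_\emptyset)=0$ for all $j$, we have $\theta=\infty$. Otherwise, work on the $\mathcal F_\emptyset$-event that $j$ is the least integer for which this probability is positive. If $j=0$, then $\theta=\theta_\emptyset$.

If $j\ge1$, the last term of (2) vanishes whenever $|S|<j$. Integrating out the indices of a $j$-set $T$ one at a time shows that $\mathcal F_T$ is conditionally independent of $\mathcal F_A$, given $\mathcal F_\emptyset$, whenever $A\cap T=\emptyset$. So, for disjoint $j$-sets $T_1,T_2,\dots$, the variables $\theta_{T_i}$ are conditionally i.i.d. They are finite with positive conditional probability, and equal to $\theta$ whenever finite. Therefore $\theta$ is conditionally constant. ∎

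We record one consequence of (2). Where $\theta<\infty$, for $A\supseteq S$ and distinct $u,v\notin A$,
$$(R_Sf)_u=(\theta+|A|+1)\,\mathbb E[f\mid\mathcal F_{A+u}]-(\theta+|A|)\,\mathbb E[f\mid\mathcal F_A].$$
Hence the operators $R_S$ commute with relabelling, and
$$R_{S'}f=R_Sf\qquad\text{for }S\subseteq S',\ v\notin S',\ f\in L^2(\mathcal F_{S+v}).\tag{7}$$
Both statements are immediate where $\theta=\infty$.

**3. Random graphs and Hoeffding decomposability.** An exchangeable simple graph is an array of edge indicators $X_{ij}=X_{ji}$. Let $G_m$ be the graph that joins two vertices when they receive the same colour in an i.i.d. uniform colouring with $m$ colours.

**Theorem 8.** *An exchangeable simple graph on $\mathbb N$ is Hoeffding-decomposable if and only if it is one of the following:*

(a) *an Erdős–Rényi graph with a fixed edge probability;*

(b) *the disjoint union of cliques on the blocks of an Ewens–Pitman partition, or its complement;*

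(c) *a mixture, with arbitrary weights, of $G_m$ and its complement, where $m=1$ or $m=2$.*

*In particular, an exchangeable partition is Hoeffding-decomposable if and only if it belongs to the Ewens–Pitman family, limiting cases included.*

We first describe the closure for binary data.

**Lemma 9.** *Let $X$ be Hoeffding-decomposable, $\{0,1\}$-valued and of dimension at most three. Then each $\bar{\mathcal F}_{[k]}$ has finitely many atoms. Call them states, and assign a state to every $k$-tuple by relabelling. Outside a null set:*

(i) *the state of a $k$-tuple is a fixed function of the labelled structure spanned by that tuple and any $m(k)$ further indices;*

(ii) *if a state of longer tuples restricts to the state of a given tuple, then some extension of that tuple realizes it.*

**Proof.** The realized atom of $\mathcal E_{[k]}\cap\mathcal F_{[k+m]}$ is a fixed function of the structure on $[k]$ and any $m$ further indices. By Ramsey's theorem, these indices can be chosen so that all their increasing triples span the same structure together with $[k]$. The number of such patterns is bounded independently of $m$. So these increasing $\sigma$-fields have boundedly many atoms and eventually stabilize. This gives (i).

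For (ii), it suffices to add one index. Apply (2) to $\bar X$. Given $\bar{\mathcal F}_{[n]}$, the probability that $n+1$ provides the required extension is at least a positive constant divided by $n$. Now use Lévy's form of the Borel–Cantelli lemma. ∎

The *type* of a vertex $v$ over $S$ is the vector $(X_{sv})_{s\in S}$.

**Lemma 10.** *In a Hoeffding-decomposable graph, a.s. any two tuples that span the same labelled graph have the same state.*

**Proof.** For $e\in\{0,1\}$, an *$e$-set* is a set of vertices on which all $X_{ij}$ equal $e$. Say that $s$ has *colour* $e$ if, for every $S\not\ni s$ and every $m$, it lies in an $e$-set of $m$ vertices outside $S$ having the same type over $S$.

For fixed $S$ and $m$, Ramsey's theorem shows that only finitely many vertices lie in no such set of either kind. By (II) there are none. The conditions become stronger as $S$ and $m$ grow, so every vertex has a colour. Choose one, $\ell(s)$, for each vertex. By Lemma 9(i), two copies of a labelled graph have the same state if their colours agree in some position.

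All single vertices have the same state. To see this, let $x$ and $y$ have different colours, named so that $\ell(y)=X_{xy}=e$. Then $y$ lies in arbitrarily large $e$-sets that also contain $x$, and Lemma 9(i) applies.

Suppose that some labelled graph has copies in different states, and let $F$ be a smallest such graph. It has at least two vertices. Copies in different states have complementary colour vectors. Hence both colours occur, and every copy of $F$ carries one of two complementary vectors.

Let $e$ be the edge indicator of the first two vertices of $F$. By minimality and Lemma 9(ii), every ordered pair $(x,y)$ with $X_{xy}=e$ begins a copy of $F$. So the parity of $\ell(x)+\ell(y)$ is the same for all such pairs. There is an $e$-set of size three, so this parity is even. Passing to the complement if necessary, assume that $e=1$. Then no edge joins vertices of different colours.

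All non-adjacent pairs have the same state. Otherwise we could take $F$ to be a non-edge, and the same argument would also exclude non-edges between different colours. Now a vertex $x$ of colour $0$ has a neighbour $y$, by Lemma 9(ii). By the definition of colour, some $x'$ is adjacent to $y$ and not to $x$. So one non-adjacent pair has a common neighbour, and by Lemma 9(ii) all such pairs do. For a pair of different colours this is a contradiction. ∎

Condition on an atom of $\bar{\mathcal F}_\emptyset$. By Lemma 9(ii), all states compatible with that atom occur. By Lemma 10, the state of a tuple is then a non-random function of its graph. So the conditioned graph is itself a Pólya array, with constant $\theta$.

By the back-and-forth argument, this graph is a.s. *homogeneous*: every isomorphism between finite induced subgraphs extends to an automorphism. Its finite induced subgraphs are exactly those of positive probability.

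LACHLAN and WOODROW [13] proved that, up to complementation, a countably infinite homogeneous graph is one of the following: a disjoint union of cliques of equal size; the Rado graph, which contains every finite graph; or a Henson graph, whose finite induced subgraphs are exactly those without an $r$-clique, for some $r\ge3$. The last two kinds support exchangeable laws [14], so a further argument is needed for them.

**Proposition 11.** *Conditionally on any atom of $\bar{\mathcal F}_\emptyset$, a Hoeffding-decomposable graph is of kind (a) or (b) in Theorem 8.*

**Proof.** Let $p=\mathbb P(X_{12}=1)$, and let $d_i$ be the degree of $i$ within $[n]$. The $\sigma$-field $\mathcal G_{\{i\},v}$ is either trivial or generated by $X_{iv}$. Accordingly, $\mathbb P(X_{iv}=1\mid\mathcal F_{[n]})$ equals either $p$ or
$$\frac{(\theta+1)p+d_i}{\theta+n}.\tag{8}$$
For a union of cliques, (8) is the Ewens–Pitman rule with $\alpha=1-(\theta+1)p$. The probability of a new block must stay non-negative, and this gives the stated parameter range. In the constant case it gives $p=0$ or $p=1/m$.

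After complementation, we may now assume that the graph is the Rado graph or a Henson graph. In particular $0<p<1$.

*Case 1: $R_S=E_S$ whenever $|S|\le2$.* By the Aldous–Hoover theorem [7], we may write $X_{ij}=\mathbb 1\{\xi_{ij}<W(\xi_i,\xi_j)\}$. Here the $\xi$'s are independent uniforms and $W$ is an independent random symmetric function with values in $[0,1]$. The functions $w_i=W(\xi_i,\cdot)$ are conditionally i.i.d. in $L^2[0,1]$, so $w_1$ is a.s. a limit point of $(w_j)$.

By (2), the types over $\{i,j\}$ are i.i.d. given $X_{ij}$. The law of large numbers gives
$$\int w_i=p,\qquad\langle w_i,w_j\rangle=\lambda_{X_{ij}}$$
for two constants $\lambda_0,\lambda_1$. Both are smaller than $p$, since a vertex can be adjacent to $i$ and not to $j$.

If $\lambda_0\ne\lambda_1$, then $X_{ij}$ is a function of $(W,\xi_i,\xi_j)$, so $W$ is $\{0,1\}$-valued. Then $\|w_1-w_j\|^2=2(p-\lambda_{X_{1j}})$ is bounded away from zero, which is impossible. Hence $\langle w_1-p,w_j-p\rangle$ is constant, and integration over $\xi_j$ shows that the constant is zero. Letting $w_j\to w_1$ along a subsequence gives $w_1=p$. The graph is Erdős–Rényi.

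*Case 2: otherwise.* Then $-2<\theta<\infty$, and we derive a contradiction. Given the graph on $S$, the $\sigma$-field $\mathcal G_{S,v}$ partitions the possible types into *cells*. If $R_{\{i\}}$ is the identity, then all cells are singletons by (7).

Suppose instead that $R_{\{i\}}X_{iv}=p$. For some value $e$ of $X_{ij}$ there are at least two cells over $\{i,j\}$. By (7), both coordinates have mean $p$ in every cell. So the cells are $\{00,11\}$ and $\{01,10\}$, and $p=1/2$. Thus the parity of $X_{iv}+X_{jv}$ is constant on cells when $X_{ij}=e$.

For either value of $X_{ij}$, a third vertex $l$ with $X_{il}=X_{jl}=e$ has positive probability, and by (2) it excludes no type over $\{i,j\}$. Adding the two parities and applying (7) with $S'=\{i,j,l\}$ gives the same conclusion for every pair. Since $R_SX_{iv}=1/2$, each cell over a non-empty $S$ consists of two complementary types of equal probability.

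In both situations, for $|S|\ge2$,
$$\mathbb P(v\text{ has type }\tau\text{ over }S\mid\mathcal F_A)=\frac{(\theta+|S|)\nu_S(\tau)+\varepsilon N_\tau}{\theta+|A|}.\tag{9}$$
Here $\nu_S$ is the law of the type given $\mathcal F_S$, the constant $\varepsilon$ is $1$ or $1/2$, and $N_\tau$ counts the vertices of $A\setminus S$ whose type lies in the cell of $\tau$.

Condition on $T$ spanning an $(r-2)$-clique and two further isolated vertices $t_1,t_2$, with $r=3$ for the Rado graph. Let $\tau_0,\tau_1,\tau_2$ be the types adjacent to exactly the clique, exactly $t_1$ and exactly $t_2$, respectively. No two of them are equal or complementary.

Prescribe one of these types for each of finitely many further vertices, and reveal those vertices in any order. By (9) with $S=T$, the probability that the later vertices have their prescribed types does not depend on the edges revealed so far. So at each step we need only condition on the type $\tau_i$ of the current vertex. Let $A$ be the set already revealed, and let $T\subseteq S\subseteq A$. Then (9) gives:

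* If $A\setminus S$ has no vertex of type $\tau_i$, the current type over $S$ has law $\nu_S(\cdot\mid\tau_i)$. This law depends only on the graph on $S$.
* If $i=0$, $A=S+u$, and $u$ is the only revealed vertex of type $\tau_0$, the current vertex copies the type of $u$ over $S$ with probability
$$\gamma=\frac{\varepsilon}{(\theta+|T|)\nu_T(\tau_0)+\varepsilon}>0.$$
Otherwise it draws its type from $\nu_S(\cdot\mid\tau_0)$.

Condition on $u,u'$ having type $\tau_0$, on $x$ having type $\tau_1$, and on $y$ having type $\tau_2$. Let $a,a',b,b'$ be the non-constant variables $X_{ux},X_{u'x},X_{uy},X_{u'y}$, standardized to mean zero and variance one.

First reveal in the order $x,y,u,u'$. Then $a$ is independent of $X_{xy}$. Given $X_{xy}$, the pair $(a',b')$ equals $(a,b)$ with probability $\gamma$ and is otherwise an independent copy of it. Hence
$$\mathbb E[aa']=\gamma,\qquad\mathbb E[aba'b']\ge\gamma\,\mathbb E[a^2b^2].$$
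Next reveal in the order $u,u',x,y$, and put $e=X_{uu'}$. Each of $a,a',b,b'$ is independent of $e$, and the pairs $(a,a')$ and $(b,b')$ are independent given $e$. So $\mathbb E[a^2b^2]=1$. With $\rho=\mathbb E[aa'\mid e]$ and $\rho'=\mathbb E[bb'\mid e]$, we obtain
$$\mathbb E[\rho\rho']\ge\gamma=\mathbb E[\rho]>0.\tag{10}$$

We have $\rho'<1$, because $y$ can be adjacent to exactly one of $u,u'$. We also have $\rho\ge0$. Indeed, for each possible value of $e$ and each $m$, an $e$-set of $m$ vertices of type $\tau_0$ has positive probability. (In a Henson graph only $e=0$ is possible.) Given such a set, its $m$ edge indicators to $x$ have pairwise correlation $\rho(e)$, so $\rho(e)\ge-1/(m-1)$. These two bounds contradict (10). ∎

**Proof of Theorem 8.** The graphs in (a) and (b) are Pólya arrays. In (c), let $u\in A\setminus S$. If $m=1$, the type of $v$ over $S$ equals that of $u$. If $m=2$, then given $\mathcal F_A$ it equals the type of $u$ or its complement, each with probability $1/2$. So (3) holds in all cases.

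Conversely, let the graph be decomposable. By Proposition 11 we may assume that $\bar{\mathcal F}_\emptyset$ is non-trivial. By Lemma 9(i), two different atoms cannot both allow arbitrarily large cliques, nor both allow arbitrarily large independent sets. By Ramsey's theorem there are exactly two atoms: $\Omega^1$, with bounded independent sets, and $\Omega^0$, with bounded cliques.

On $\Omega^1$ the graph is therefore an Ewens–Pitman union of $m_1<\infty$ cliques. On $\Omega^0$ it is the complement of such a union of $m_0<\infty$ cliques. If $m_0=m_1=1$, we are in case (c). Assume otherwise.

Take $n$ so large that the atoms are $\mathcal F_{[n]}$-measurable, and let $e_n$ be the number of edges within $[n]$. By (1) and symmetry,
$$\mathbb P(X_{1v}=1\mid\mathcal F_{[n]})=c_0+c_1d_1+c_2e_n$$
with constants common to both atoms. On an atom with at least two blocks, $1,d_1,e_n$ are linearly independent, since on two-block graphs $e_n$ is a quadratic function of $d_1$. So $c_2=0$, and $c_0+c_1d_1$ is the rule (8) of that atom, read as $p$ when $\theta=\infty$.

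This rule takes values in $(0,1)$ for $0\le d_1\le n-1$, so the other atom is neither the empty nor the complete graph. Thus $m_0,m_1\ge2$. The two atoms have the same $\theta\in(0,\infty]$ and the same $p$, which means that
$$\frac{1+\theta/m_1}{1+\theta}+\frac{1+\theta/m_0}{1+\theta}=1.\tag{11}$$
Here and below, expressions at $\theta=\infty$ are limits.

Put $\eta=\mathbb 1_{\Omega^0}$ and $f=X_{12}X_{1v}(1-X_{2v})$. On $\Omega^1$ we have $f=0$. On $\Omega^0$, the variable $f$ indicates that $1$ and $2$ lie in different blocks and that $v$ joins the block of $2$. Hence
$$\mathbb E[f\mid\mathcal F_{[n]}]=\frac1{\theta+n}\sum_{u=3}^nf_u+\frac{1+\theta/m_0}{\theta+n}\,\eta X_{12}.$$
By (1), $\eta X_{12}\in U_3([n])$. Complementation gives $(1-\eta)(1-X_{12})\in U_3([n])$, and subtraction gives $\eta\in U_3([n])$. By Lemma 6, $\eta$ is a function of the graph on three vertices.

Triangles occur on $\Omega^1$, so they do not occur on $\Omega^0$, and $m_0=2$. Similarly $m_1=2$. Then (11) forces $\theta=\infty$, which is case (c) with $m=2$.

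For partitions, the graphs in the list that are a.s. unions of cliques are the Ewens–Pitman ones and the mixtures in (c) with $m=1$. These mixtures of the one-block and the all-singleton partition are the remaining limiting case of the family, obtained as $(\alpha,\theta)\to(1,-1)$ with $(1-\alpha)/(1+\theta)$ fixed. The last sentence of the theorem counts them among the limiting cases, in addition to those of Example (a). ∎

**4. Random trees and Hoeffding decomposability.** An *exchangeable rooted binary tree* is a family of random rooted binary trees with leaf sets $A\subset\mathbb N$, consistent under restriction and invariant in law under relabelling. Each tree has an edge above its root.

A *cherry* is a pair of sibling leaves. Write $ij|l$ if $\{i,j\}$ is the cherry of the tree on $\{i,j,l\}$. The indicators of these events form an array that determines the trees. A *caterpillar* is a binary tree with only one cherry. Every sufficiently large binary tree contains a caterpillar of any prescribed size.

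**Theorem 12.** *An exchangeable rooted binary tree is Hoeffding-decomposable if and only if its restriction to $[n]$ is uniformly distributed for every $n$.*

**Proof.** Sufficiency is Example (b) with $\beta=2$. For necessity, we first show that a decomposable tree is closed. By Lemma 9(i), it suffices to show that two realizations with the same tree on $S$ have a common extension by $m$ leaves, for every $m$.

By (II), every leaf lies in the cherry of arbitrarily large caterpillars. This settles the case $|S|\le1$. Otherwise let $\{s,s'\}$ be a cherry of the tree on $S$, and consider three extensions:

* attach $m$ leaves at distinct points of the edge above $s$;
* do the same on the edge above $s'$;
* do the same on the edge above the parent of $s$ and $s'$.

It is enough to prove that a.s. at least two of them are available.

Suppose that $su|s'$ for some $u$. In the set $\{w:wu|s'\}$, only finitely many leaves fail to lie in the cherry of a caterpillar with $m+1$ leaves from that set. By (II) none fails, so the first extension is available. The symmetric statement holds for $s'$.

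Suppose that there is no such $u$. Let $Z$ be the set of leaves $w$ that attach to the edge above $s'$ in the tree on $S\setminus\{s\}$, and for which no $u$ satisfies $wu|s'$. Then $s\in Z$, and $Z$ is linearly ordered by putting $w<w'$ when $s'w|w'$. By (II), every element of $Z$ has at least $m$ elements above it and at least one below it. The elements above $s$ give the third extension. An element below $s$ gives the second, by the preceding paragraph. The same holds with $s$ and $s'$ exchanged, so two extensions are always available.

Thus the tree is a Pólya array with constant $\theta$. Over $\{1,2\}$, the three possibilities $1v|2$, $2v|1$ and $12|v$ have probability $1/3$ each. If $R_{\{1,2\}}$ is not the identity, then by symmetry the first two lie in the same atom of $\mathcal G_{\{1,2\},v}$. On the event $12|3$, either of them implies $1v|3$. So on that event (7) gives
$$R_{\{1,2\}}\mathbb 1_{\{1v|2\text{ or }2v|1\}}\le R_{\{1,3\}}\mathbb 1_{\{1v|3\}}\le\tfrac12.$$
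But the left side is at least $2/3$ on $\{12|3\}\cap\{1v|2\}$, which has positive probability by (2). Hence $R_{\{1,2\}}$ is the identity.

Put $\kappa=(\theta+2)/3$. Then
$$\mathbb P(iv|j\mid\mathcal F_{[n]})=\frac{\kappa+\#\{u\in[n]\setminus\{i,j\}:iu|j\}}{\theta+n}.$$
So a proper subtree with $q$ leaves, together with the edge above it, receives the new leaf with weight $\kappa+q-1$. By subtraction, the leaf edges and the root edge have weight $\kappa$, and all other edges have weight $1-\kappa$.

The trees $(((1,2),3),4)$ and $(((1,2),4),3)$ are equally likely, and both extend $12|3$. Therefore $\kappa=1-\kappa$. Each new leaf is attached to a uniformly chosen edge, which generates the uniform law. ∎

**5. Chaotic representation.** For a Pólya sequence, $\mathcal E$ is generated by the Dirichlet process, and the next result is the expansion of [2]; see also [15]. Write $(x)_k=x(x+1)\cdots(x+k-1)$.

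**Corollary 13.** *Let $X$ be a Pólya array with constant finite $\theta$ and with $R_S$ the identity for all $S$. Every $F\in L^2(\mathcal E)$ has a unique orthogonal expansion*
$$F=\sum_{k\ge0}\mathbb E[\varphi_k\mid\mathcal E]$$
*with symmetric $\varphi_k\in H_{[k]}$, where terms with $H_{[k]}=\{0\}$ are omitted. Moreover,*
$$\mathbb E[F^2]=\sum_{k\ge0}\frac{k!}{(\theta+k)_k}\,\mathbb E[\varphi_k^2],\qquad\varphi_k=\frac{(\theta+k)_k}{k!}\operatorname{proj}(F\mid H_{[k]}).$$

**Proof.** The spaces $H_S$ span a dense subspace of $L^2$. Conditioning on $\mathcal E$ is unaffected by relabelling and symmetrization, so the proposed terms span a dense subspace of $L^2(\mathcal E)$. By (I),
$$\mathbb E\big[\mathbb E[\varphi\mid\mathcal E]\,\mathbb E[\psi\mid\mathcal E]\big]=\mathbb E[\varphi\psi'],$$
where $\psi'$ is a copy of $\psi$ on disjoint indices. By Lemma 2, terms of different orders are orthogonal.

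For a symmetric $\varphi\in H_{[k]}$, let $Z_n$ be the sum of its copies over the $k$-subsets of $[n]$. By (2), for $n\ge k$,
$$\mathbb E[Z_{n+1}\mid\mathcal F_{[n]}]=\Big(1+\frac k{\theta+n}\Big)Z_n,\qquad\text{so}\qquad\mathbb E[Z_n\varphi]=\frac{(\theta+n)_k}{(\theta+k)_k}\,\mathbb E[\varphi^2].$$
Divide by $\binom nk$ and let $n\to\infty$. This gives $\mathbb E[\varphi\varphi']=k!\,\mathbb E[\varphi^2]/(\theta+k)_k$. The remaining assertions follow by polarization. ∎

The constants found for the Dirichlet process therefore also govern the two-parameter Poisson–Dirichlet distribution, whose polynomial eigenspaces appear in [9], and all stable trees.

Finally, Pólya arrays have an algebraic counterpart. For a finite-valued array of bounded dimension as in Corollary 13, with $\mathcal F_\emptyset$ trivial, give each one-point extension $\tau$ of the structure on $S$ the value $-(\theta+|S|)\,\mathbb P(\tau\mid\mathcal F_S)$. Then (2) and exchangeability become the linear and quadratic relations that define a measure in the sense of HARMAN and SNOWDEN [16]; see [17, Proposition 2.7]. Such measures were computed for trees in [17] and for Henson graphs in [18]. The latter work is related to the case $\varepsilon=1$ in Proposition 11. Our proofs do not use these results.
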